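\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Cs}{\mathcal C}
\newcommand{\disc}{\mathbb D}
\newcommand{\cdisc}{\overline{\mathbb D}}

\title{\LARGE\bf The Price of an Unidentified Long Input Delay\protect\\in Linear Data-Driven Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An input--output record can leave several input delays compatible with the same error bound. We determine what this ambiguity costs linear feedback at long delays. The systems are discrete-time, single-input single-output, and of known order, and their fitted models are unstable, minimal, and of relative degree one. Fix a full-rank record whose smallest residual is attained by $M$ delays, let $\mu>1$ be the largest pole modulus of these fits, and add a common dead time $d\to\infty$. Over linear time-invariant controllers of all orders, the tolerable error energy above the residual is $\mu^{-2d+o(d)}$ for $M=1$. For $M=2$ it is doubly exponentially small, $\exp(-\mu^{d+o(d)})$, if a parity condition holds, and no controller exists otherwise. For $M\ge3$ no controller exists once $d$ is large. In contrast, for every fixed $M$ a linear periodic controller attains $\mu^{-2d+o(d)}$. No linear controller has a better exponent, even for the most unstable fit alone. The impossibility results and the periodic design are uniform over compact classes of such models and do not need equal residuals.
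\end{abstract}

\section{Introduction}
A short or periodic experiment may fail to reveal the input delay of a plant. Dinh et al.~\cite{Dinh2026} proposed to keep every delay that the data cannot reject and to seek one controller for all the resulting models. Their linear matrix inequality (LMI) is exact for common-quadratic stabilization with one delay and sufficient with several, and it succeeds on an example with three. A sufficient test leaves the underlying question open: how much robustness does the \emph{best} controller lose when the delay is not identified? For long delays, we show that the answer depends on whether the controller is time-invariant.

Data informativity asks for guarantees over all data-consistent models~\cite{vanWaarde2020,vanWaarde2022}. It has been applied to known input delays~\cite{Ayaka2026}, and exact noise limits are available for scalar experiments~\cite{Peregudin2026}. For a known continuous-time plant, the interval of delays that a linear time-invariant (LTI) controller can cover is bounded in~\cite{Middleton2007,Qi2017}. Retained delays, however, form a finite set, and each has its own uncertain model. In discrete time, Gaudette and Miller~\cite{Gaudette2011} decide when a known plant can be stabilized at two consecutive delays.

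Two plants have a common LTI stabilizer exactly under a parity condition~\cite{Vidyasagar1982}; Zeng et al.~\cite{Zeng2026} use this to co-stabilize pairs that defeat static feedback. For three plants there is no rational test~\cite{BlondelGevers1993}, although omitted-value theorems settle particular triples~\cite{Blondel1994,Guan2006}. We borrow that connection with function theory. Periodic controllers stabilize finite families~\cite{KPT1985} and large delay intervals~\cite{Miller2005}. The idea of probing the plant with a linear controller and then applying an estimate of the desired input is due to Miller and coauthors; see~\cite{Luo2002}. Our concern is the optimal robustness of either class as the delay grows.

We treat scalar-input, scalar-output fits that are unstable, minimal, and of relative degree one. Our results come in two parts.
\begin{enumerate}
\item LTI feedback essentially needs a long delay to be identified. Over a compact class of fits, no LTI controller stabilizes three models with different delays if one of these delays exceeds a fixed threshold (Theorem~\ref{thm:three}). With two long delays, the tolerable uncertainty is doubly exponentially small in the shorter one. For a fixed pair and delay difference satisfying the parity condition, this rate is attained (Theorem~\ref{thm:two}).
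\item Periodic feedback does not need it. For any fixed number of delays, however spaced, one linear periodic controller tolerates coefficient errors of order $\lambda^{-\bar d}$, where $\bar d$ is the longest delay and $\lambda$ is any number above the pole moduli of the class (Theorem~\ref{thm:periodic}). This is the optimal exponent for the known delay $\bar d$.
\end{enumerate}
Together they give the fixed-record margins in Table~\ref{tab:law} (Theorem~\ref{thm:law}). Proposition~\ref{prop:known} supplies the elementary known-delay benchmark, and Proposition~\ref{prop:explicit} gives explicit bounds at every delay when the fits coincide. All limits concern linear feedback. With a measured state, such as an input--output history, nonlinear feedback stabilizes any compact set of stabilizable models~\cite{Shakouri2026}.

\begin{table}[t]
\centering
\caption{Optimal margins as the dead time $d\to\infty$, when $M$ delays attain the smallest residual. The LTI entry for $M=2$ assumes the sign condition~\eqref{eq:sign}.}
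\label{tab:law}
\begin{tabular}{@{}lcc@{}}
\toprule
 & Time-invariant & Periodic, or any linear\\
\midrule
$M=1$ & $\mu^{-2d+o(d)}$ & $\mu^{-2d+o(d)}$\\
$M=2$ & $\exp(-\mu^{d+o(d)})$ & $\mu^{-2d+o(d)}$\\
$M\ge3$ & no controller & $\mu^{-2d+o(d)}$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $w=z^{-1}$ is the backward shift, $\disc$ is the open unit disc, and $\langle\cdot\rangle$ is the mean over the unit circle. Positive constants $c,C$ may change between lines and never depend on the growing delays or on the controller.

\section{Plant, data, and controller classes}
A \emph{model} $(\theta,d)$ consists of $\theta=\col(\alpha,\beta)\in\R^{2n}$ and an integer $d\ge0$. Its equation is
\begin{equation}\label{eq:plant}
\begin{gathered}
 a(w)y=w^{d+1}b(w)u,\\
 a(w)=1+\sum_{i=1}^n\alpha_iw^i,\qquad b(w)=\sum_{i=1}^n\beta_iw^{i-1}.
\end{gathered}
\end{equation}
Put $D(z)=z^na(1/z)$ and $N(z)=z^{n-1}b(1/z)$, and let $\mu(\theta)$ be the largest modulus of a root of $D$. Call $\theta$ \emph{regular} if $D$ and $N$ are coprime, $\beta_1\ne0$, and $\mu(\theta)>1$. The condition $\beta_1\ne0$ ensures that different delays describe different plants. The symbol $\Cs$ always denotes a compact set of regular vectors.

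\subsection{What the record retains}
We use the data model of~\cite{Dinh2026}. Let $\Ds$ be a finite set of candidate delays. The row $Y$ contains outputs $y(k)$ at selected times. For $j\in\Ds$, the matching column of $\Phi_j$ stacks $-y(k-i)$ and then $u(k-j-i)$, $i=1,\ldots,n$. An equation-error budget $\gamma$ leaves the sets
\[
 \Sigma_j(\gamma)=\{\vartheta:\|Y-\vartheta^\T\Phi_j\|_2^2\le\gamma\}.
\]
Assume that every $\Phi_j$ has full row rank. With least-squares fit $\hat\theta_j$, residual energy $e_j^2$, and $H_j=\Phi_j\Phi_j^\T$,
\begin{equation}\label{eq:ellipsoid}
 \Sigma_j(\gamma)=\{\hat\theta_j+\eta:\eta^\T H_j\eta\le\gamma-e_j^2\}.
\end{equation}
Delay $j$ is \emph{retained} if $e_j^2\le\gamma$.

The same matrices are recorded if the plant has $d$ more samples of dead time and the input is applied $d$ samples earlier. To vary the delay at fixed data quality, we therefore study the families
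\[
 \mathcal F_d(\gamma)=\{(\vartheta,d+j):j\in\Ds,\ \vartheta\in\Sigma_j(\gamma)\}.
\]
Let $e_*^2=\min_je_j^2$, and let $M$ be the number of delays attaining this minimum. Their fits are the \emph{best fits}. Rich inputs typically give $M=1$. An input of period $s$ gives $\Phi_j=\Phi_{j+s}$, and hence exact ties for every error sequence.

\subsection{Three classes of feedback}
A \emph{linear} controller forms $u(k)$ as a finite linear combination of past inputs and present and past outputs, with arbitrary $k$-dependent coefficients. It is \emph{periodic} if its memory is bounded and its coefficients are periodic, and \emph{LTI} if they are also constant. For these two classes, stabilization means exponential stability. For general linear controllers we ask only for a bounded output from every initial history, which strengthens the upper bounds. The controllers in our theorems use only past outputs, as in~\cite{Dinh2026}.

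The \emph{margins} $\rho_d^{\rm TI}$, $\rho_d^{\rm per}$, and $\rho_d^{\rm lin}$ are the suprema of $\rho\ge0$ for which one controller of the respective class stabilizes all of $\mathcal F_d(e_*^2+\rho)$. No Lyapunov function or controller order is prescribed.

A controller \emph{tolerates gain error} $\varepsilon\in(0,1]$ at a model if it still stabilizes when $\beta$ is replaced by $g\beta$, for all real $g$ with $|g-1|\le\varepsilon$. By~\eqref{eq:ellipsoid}, stabilizing $\Sigma_j(\gamma)$ requires tolerating the gain error
\begin{equation}\label{eq:eps}
 \varepsilon_j=\min\Big\{1,\ \frac{(\gamma-e_j^2)^{1/2}}{\|\col(0,\hat\beta_j)^\T\Phi_j\|_2}\Big\}
\end{equation}
at the fitted model.

An LTI controller has the form $X(w)u=-V(w)y$, with real polynomials and $X(0)=1$. It stabilizes~\eqref{eq:plant} exactly when
\[
 U=aX+w^{d+1}bV
\]
has no zero in $\cdisc$. Note that $U(0)=1$. For a stable loop, $T=w^{d+1}bV/U$ is holomorphic near $\cdisc$, vanishes to order at least $d+1$ at the origin, and satisfies
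\begin{equation}\label{eq:pole}
 T(w_0)=1\quad\text{at every zero }w_0\in\disc\text{ of }a.
\end{equation}

\section{Known delay: the benchmark}
The following facts are elementary. For LTI control, the rate also follows from classical gain-margin theory~\cite{KT1985}.

\begin{proposition}\label{prop:known}
Let $\theta$ be regular and $\mu=\mu(\theta)$.

(a) For large $d$, one LTI controller stabilizes every $(\vartheta,d)$ with $\|\vartheta-\theta\|_2\le d^{-C}\mu^{-d}$.

(b) Fix distinct reals $g_1,\ldots,g_J$. If a linear controller stabilizes $(\col(\alpha,g\beta),d)$ for all $g$ within $\varepsilon\le1$ of some $g_i$, then $\varepsilon\le C\mu^{-J(d+1)}$.
\end{proposition}
\begin{proof}
(a) Let $V_0$ be the Hermite interpolant of $w^{-d-2}/b$ at the zeros of $a$. These zeros have modulus at least $1/\mu$, so the coefficients of $V_0$ are $O(d^n\mu^d)$. Put $V=wV_0$ and $X=(1-w^{d+1}bV)/a$, so that $U=1$. On $|w|=1+1/d$ we have $|a|\ge cd^{-n}$. By the maximum principle, $X$ and $V$ are $O(d^{2n}\mu^d)$ on $\cdisc$. The stated perturbations therefore change $U$ by less than one.

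(b) We may decrease $\varepsilon$ by a fixed factor so that the $J$ intervals are a fixed distance apart. Take zero past inputs, and past outputs whose free response has $\limsup|y(k)|^{1/k}=\mu$. By induction on~\eqref{eq:plant}, the closed-loop output $y(k;g)$ is a polynomial in $g$ of degree at most $k/(d+1)$, and $y(k;0)$ is the free response.

The output is bounded for each admissible $g$. Hence, for some $B$, each interval has a closed subset of measure at least $\varepsilon$ on which $\sup_k|y(k;g)|\le B$. Put $\nu=\lfloor k/(J(d+1))\rfloor+1$, and choose $\nu$ nodes in each subset, at least $\varepsilon/\nu$ apart. Every Lagrange denominator for these $J\nu$ nodes has modulus at least
\[
 c^\nu(\varepsilon/\nu)^{\nu-1}\min_l\,l!\,(\nu-1-l)!\ \ge\ c^\nu(\varepsilon/2e)^{\nu-1}.
\]
Interpolation gives $|y(k;0)|\le B(C/\varepsilon)^\nu$. Take $k$th roots and let $k\to\infty$.
\end{proof}

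With $J=1$, no linear controller improves the exponent in (a). Larger $J$ shows that ambiguity can be costly even for time-varying feedback: $J$ possible gains multiply the exponent by at least $J$. Section~\ref{sec:periodic} shows that possible delays behave differently.

\section{Unknown delay: limits of LTI feedback}
Apply one LTI controller to models $(\theta_j,d_j)$ ordered by delay, and index $a,b,U,T$ accordingly. For $i<j$ put $R_{ij}=a_jb_i-w^{d_j-d_i}a_ib_j$. Direct expansion gives
\begin{align}
 a_jU_i-a_iU_j&=w^{d_i+1}R_{ij}V,\label{eq:pair}\\
 R_{13}U_2-R_{12}U_3&=w^{d_2-d_1}R_{23}U_1.\label{eq:triple}
\end{align}

We use the following compactness step twice. Consider a sequence of pairs or triples of models with distinct delays and coefficients in $\Cs$. Along a subsequence, the coefficients converge and each $d_j-d_i$ is constant or tends to infinity. Then all $a_j$ and $R_{ij}$ converge locally uniformly in $\disc$ to polynomials. These limits are nonzero, because $a_j(0)=1$ and $R_{ij}(0)=b_i(0)$. Call $r\in(0,1)$ \emph{free} if no limit vanishes on $|w|=r$. All but finitely many radii are free.

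\subsection{Three delays are too many}
\begin{theorem}\label{thm:three}
There is $d_0=d_0(\Cs)$ such that no LTI controller stabilizes three models with coefficients in $\Cs$ and delays $d_1<d_2<d_3$ when $d_3\ge d_0$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of stabilized triples with $d_3\to\infty$. Pass to a subsequence as above. Let $\mu_0=\min_{\Cs}\mu>1$ and choose a free radius $r>1/\mu_0$. On a thin annulus around $|w|=r$, the $R_{ij}$ are eventually bounded and bounded away from zero. By~\eqref{eq:triple}, the functions
\[
 \frac{R_{13}U_2}{R_{12}U_3}
\]
are holomorphic there and omit the values $0$ and $1$. By Montel's theorem, a subsequence either is uniformly bounded on $|w|=r$ or tends uniformly to infinity there. In the second case $U_3/U_2\to0$ on the circle. This contradicts the maximum principle, since $U_3/U_2$ is holomorphic in $\disc$ and equals one at the origin.

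Thus $U_2/U_3$ is uniformly bounded on the circle. By~\eqref{eq:pair}, so is
\[
 T_3=w^{d_3-d_2}\,b_3\,\frac{a_3U_2/U_3-a_2}{R_{23}}.
\]
Let $w_0$ be a zero of $a_3$ with $|w_0|\le1/\mu_0$. The Schwarz lemma gives $|T_3(w_0)|\le C(r\mu_0)^{-d_3-1}\to0$, contradicting~\eqref{eq:pole}.
\end{proof}

No coefficient uncertainty is needed for this obstruction, and the spacing of the delays is arbitrary. Distinct delays were used only to make the limits of $R_{ij}$ nonzero. The proof therefore also shows that three fixed, distinct regular plants have no common LTI stabilizer once they share a long enough delay.

\subsection{Two delays cost a double exponential}
The key quantity for two models is the logarithm of the ratio of their closed-loop polynomials. Gain tolerance bounds its coefficients by a multiple of $\log(1/\varepsilon)$, up to a constant.

\begin{lemma}\label{lem:log}
Suppose an LTI controller stabilizes two models and tolerates gain error $\varepsilon$ at one of them. Write $\psi=\log(U_2/U_1)=\sum_{k\ge1}\psi_kw^k$. Then
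\[
 |\psi_k|\le\Lambda:=4\log(6/\varepsilon)+C_0\quad\text{for all }k.
\]
Here $C_0\ge0$ depends only on $\Cs$ if $\theta_1,\theta_2\in\Cs$, and $C_0=0$ is valid whenever $\theta_1=\theta_2$.
\end{lemma}
\begin{proof}
Let $i$ index the tolerant model and $j$ the other. Since $1+\delta T_i$ has no zero in $\cdisc$ for real $|\delta|\le\varepsilon$, the function $\varepsilon T_i$ omits $(-\infty,-1]\cup[1,\infty)$. The map $2\omega/(1+\omega^2)$ takes $\disc$ conformally onto the complement of these rays, as in~\cite{KT1985}. Hence $\varepsilon T_i=2\omega/(1+\omega^2)$, with $\omega$ holomorphic near $\cdisc$, $|\omega|<1$, and $\omega(0)=0$. Therefore $1+2|T_i|\le6/(\varepsilon|1+\omega^2|)$ and $\langle\log|1+\omega^2|\rangle=0$. Also,
\[
 \frac{U_j}{U_i}=\frac{a_j}{a_i}(1-T_i)+w^{d_j-d_i}\frac{b_j}{b_i}T_i.
\]
With $K=\max\{1,|a_j/a_i|,|b_j/b_i|\}$, this yields
\[
 \langle\log^+|U_j/U_i|\rangle\le\log(6/\varepsilon)+\langle\log K\rangle.
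\]
If $\theta_1=\theta_2$, then $K=1$. If $B$ bounds $|a|$ and $|b|$ on the circle over $\Cs$, then $K\le B^2/|a_ib_i|$, and Jensen's inequality gives $\langle\log K\rangle\le\log(B^2/|b_i(0)|)$. Finally, $\langle\operatorname{Re}\psi\rangle=0$, so $|\psi_k|\le2\langle|\operatorname{Re}\psi|\rangle=4\langle\log^+|U_j/U_i|\rangle$.
\end{proof}

For the converse direction, fix regular $\theta_1,\theta_2$ and $s=d_2-d_1\ge1$. Then $R=R_{12}$ does not depend on $d_1$. At a zero $\zeta$ of $R$ we have $\zeta\ne0$, and the nonzero vectors $(a_1,b_1)$ and $(a_2,w^sb_2)$ are proportional. Put $\kappa_\zeta=a_2/a_1$ if $a_1(\zeta)\ne0$, and $\kappa_\zeta=w^sb_2/b_1$ otherwise. This function is holomorphic and nonzero near $\zeta$. The classical parity condition~\cite{Vidyasagar1982} becomes the \emph{sign condition}
\begin{equation}\label{eq:sign}
 \kappa_\zeta(\zeta)>0\quad\text{for every zero }\zeta\in[-1,1]\text{ of }R.
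\end{equation}

\begin{theorem}\label{thm:two}
(a) Let $1<\lambda<\mu_0$. There is $d_0=d_0(\Cs,\lambda,\mu_0)$ with the following property. Let $\theta_1,\theta_2\in\Cs$, $\max_j\mu(\theta_j)\ge\mu_0$, and $d_0\le d_1<d_2$. If an LTI controller stabilizes both models and tolerates gain error $\varepsilon$ at one of them, then
\[
 \varepsilon\le\exp(-\lambda^{d_1}).
\]

(b) Fix regular $\theta_1,\theta_2$ and $s\ge1$. Put $\mu=\max_j\mu(\theta_j)$, $d_1=d$, and $d_2=d+s$. For each $d$, a common LTI stabilizer exists if and only if~\eqref{eq:sign} holds. In that case, for large $d$, one LTI controller stabilizes all $(\vartheta,d_j)$, $j=1,2$, with
\[
 \|\vartheta-\theta_j\|_2\le\exp(-d^C\mu^d).
\]
\end{theorem}
\begin{proof}
(a) Otherwise there is a sequence with $d_1\to\infty$ and $\varepsilon>\exp(-\lambda^{d_1})$, so $\Lambda\le C\lambda^{d_1}$ in Lemma~\ref{lem:log}. Pass to a subsequence and choose a free radius $r\in(1/\mu_0,1/\lambda)$. Define
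\[
 F=\frac{a_1U_2}{a_2U_1},\quad
 E=a_1a_2\frac{F'}{F}=a_1a_2\psi'+a_1'a_2-a_1a_2'.
\]
The function $E$ is holomorphic in $\disc$, and its $k$th coefficient has modulus at most $C(k+1)\Lambda$. By~\eqref{eq:pair}, $F=1+O(w^{d_1+1})$, so the coefficients with $k<d_1$ vanish. Hence
\[
 \max_{|w|\le r}|E|\le Cd_1(\lambda r)^{d_1}\to0.
\]
Fix a path in $|w|\le r$ from the origin to the circle $|w|=r$ that avoids the zeros of the limit of $a_1a_2$. Integrating $F'/F=E/(a_1a_2)$ along this path, and then along the circle, shows that $F\to1$ uniformly on the circle. By~\eqref{eq:pair},
\[
 T_1=\frac{a_2b_1(1-F)}{R_{12}},\quad
 T_2=\frac{w^{d_2-d_1}a_1b_2(1/F-1)}{R_{12}}.
\]
Both tend to zero on the circle, and hence inside it. But $a_1$ or $a_2$ has a zero of modulus at most $1/\mu_0<r$. This contradicts~\eqref{eq:pole}.

(b) At a zero $\zeta$ of $R$, $U_2(\zeta)=\kappa_\zeta(\zeta)U_1(\zeta)$. Stable closed-loop polynomials are positive on $[-1,1]$, so~\eqref{eq:sign} is necessary.

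Assume~\eqref{eq:sign}. We use the classical device of interpolating the logarithm of a zero-free function~\cite{Vidyasagar1985} and track its size. In $|w|<1/\mu$, write $\log(a_2/a_1)=\sum_{k\ge1}c_kw^k$. Then $|c_k|\le2n\mu^k$. Let $P$ be the partial sum through degree $d+1$.

For each zero $\zeta\in\cdisc$ of $R$, fix a branch of $\log\kappa_\zeta$, using this series when $|\zeta|<1/\mu$. By~\eqref{eq:sign}, the branches can be chosen real at real zeros and conjugate at conjugate zeros. Put
\[
 q_\zeta=(\log\kappa_\zeta-P)/w^{d+2}.
\]
If $|\zeta|<1/\mu$, then $q_\zeta=\sum_{k\ge0}c_{k+d+2}w^k$, and each fixed derivative at $\zeta$ is $O(\mu^d)$. If $|\zeta|\ge1/\mu$, then $|\zeta|^{-d-2}$ and all $|c_k\zeta^{k-d-2}|$ with $k\le d+1$ are $O(\mu^d)$, so the $i$th derivative is $O(d^{i+1}\mu^d)$. Let $Q$ be the Hermite interpolant of the $q_\zeta$ at these zeros, with their multiplicities in $R$. It is real and of bounded degree. For large $d$, the polynomial $\psi=P+w^{d+2}Q$ satisfies $|\psi|\le d^C\mu^d$ on $|w|\le1+1/d$.

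Now set
\[
 X=\frac{b_1e^\psi-w^sb_2}{R},\qquad V=\frac{a_2-a_1e^\psi}{w^{d+1}R}.
\]
Then $U_1=1$ and $U_2=e^\psi$. The choice of $P$ gives $V(0)=0$ and $X(0)=1$. At each $\zeta$, the difference $e^\psi-\kappa_\zeta$ vanishes at least to the order of $R$. This makes $V$ holomorphic at $\zeta$ if $a_1(\zeta)\ne0$, and $X$ holomorphic otherwise. In both cases $U_1=1$ shows that the other function is holomorphic too. Thus $X$ and $V$ are holomorphic near $\cdisc$, and their Taylor polynomials of high degree give a common stabilizer.

For large $d$, $R$ has no zero in $1<|w|\le1+1/d$, and $|R|\ge d^{-C}$ on the outer circle. By the maximum principle, $|X|$, $|V|$, and $1/|U_j|$ are at most $B=\exp(d^C\mu^d)$ on $\cdisc$. After truncation they are at most $2B$. Coefficient errors below $cB^{-2}$ therefore create no zero of $U_j$ in $\cdisc$.
\end{proof}

\begin{corollary}\label{cor:record}
Let $1<\lambda<\min_{\Cs}\mu$. There is $d_0$ such that the following holds for every full-rank record and budget $\gamma$ whose retained fits lie in $\Cs$ and whose shortest retained delay is $d_1\ge d_0$. If an LTI controller stabilizes $\mathcal F_0(\gamma)$, then either one delay is retained, or exactly two are retained and both have $\varepsilon_j\le\exp(-\lambda^{d_1})$.
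\end{corollary}
\begin{proof}
Combine~\eqref{eq:eps} with Theorems~\ref{thm:three} and~\ref{thm:two}(a).
\end{proof}

The residuals need not be equal here. The corollary covers the multi-delay LMI of~\cite{Dinh2026} and every refinement of it that returns an LTI controller. At long delays, their failure on ambiguous records is a property of the controller class.

\subsection{Explicit bounds when the fits coincide}
An input of period $s$ assigns the same fit to the delays $j,j+s,j+2s,\ldots$. In this case both limits have explicit forms, valid at all delays and involving only one unstable pole.

\begin{proposition}\label{prop:explicit}
Let $D(p)=0$ with $|p|>1$; regularity is not required. Suppose an LTI controller stabilizes $\theta$ at the delays $d$ and $d+s$, where $s\ge1$. If it tolerates gain error $\varepsilon$ at either one, then
\begin{equation}\label{eq:explicit2}
 \varepsilon\le6\,|p|^{-s(|p|-1)|p|^d/4}.
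\end{equation}
If it stabilizes $\theta$ at a third delay $d+s+t$, where $t\ge1$, then
\begin{equation}\label{eq:explicit3}
 s^2\,t\,|p|^{d+1}\le\frac{2\pi^2}{(\log|p|)^3}.
\end{equation}
\end{proposition}
\begin{proof}
Put $w_0=1/p$ and $r=|w_0|$. In Lemma~\ref{lem:log}, $\psi=O(w^{d+1})$ and $e^{\psi(w_0)}=w_0^s$. Hence $s\log|p|\le\Lambda r^{d+1}/(1-r)$ with $C_0=0$, which is~\eqref{eq:explicit2}.

For three delays, \eqref{eq:triple} shows that
\[
 h=-w^s\frac{(1-w^t)U_1}{(1-w^s)U_3}\ \text{ satisfies }\
 1-h=\frac{(1-w^{s+t})U_2}{(1-w^s)U_3}.
\]
So $h$ is holomorphic in $\disc$, omits one, and vanishes only at the origin, to order $s$. The same holds for the function $h_0$ obtained by replacing every $U_j$ with one. Moreover, $h-h_0=O(w^{d+s+1})$.

We use two classical facts about the modular function
\[
 \mathsf m(q)=16q\prod_{k\ge1}\Big(\frac{1+q^{2k}}{1+q^{2k-1}}\Big)^8.
\]
First, a holomorphic function on $\disc$ that omits one and vanishes exactly at the origin equals $\mathsf m\circ q$ for a holomorphic $q:\disc\to\disc$ with $q(0)=0$~\cite{Nehari1952}. Second, $\mathcal L=\log(1-\mathsf m)$ is holomorphic in $\disc$ and $q\mathcal L'(q)=-\Theta(q)$, where $\Theta(q)=(\sum_{k\in\mathbb Z}q^{(k+1/2)^2})^4$~\cite{Borwein1987}. The power series $\Theta(q)/q$ has nonnegative coefficients. For $x>0$, Poisson summation gives
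\[
 \Theta(e^{-x})=\frac{\pi^2}{x^2}\Big(\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2/x}\Big)^4\le\frac{\pi^2}{x^2}.
\]

Write $h=\mathsf m\circ q$ and $h_0=\mathsf m\circ q_0$. Since $\mathsf m'(0)\ne0$, both $q$ and $q_0$ are $O(w^s)$, and $q-q_0=O(w^{d+s+1})$. At $w_0$, the Schwarz lemma gives $|q|,|q_0|\le r^s$ and $|q-q_0|\le2r^{d+s+1}$. At the same point $(1-h)/(1-h_0)=U_2/U_3=w_0^{-t}$. Therefore
\[
 t\log|p|\le|\mathcal L(q)-\mathcal L(q_0)|\le2r^{d+1}\Theta(r^s)\le\frac{2\pi^2r^{d+1}}{(s\log|p|)^2},
\]
which is~\eqref{eq:explicit3}.
\end{proof}

The right side of~\eqref{eq:explicit3} is below five when $|p|\ge5$. A plant with such a pole cannot be stabilized by one LTI controller at any three different delays.

\section{Unknown delay: probe, then cancel}\label{sec:periodic}
A linear controller cannot estimate the delay and then select a gain, because selection is nonlinear. It can, however, use the plant as a multiplier. A stored number sent as an input pulse returns multiplied by the impulse response. After $m$ round trips, the controller can form any polynomial of degree $m$ in that response, times the initial state.

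Each round trip lets the state grow by about $\mu^{\bar d}$. To match Proposition~\ref{prop:known}, almost every round trip must therefore remove one order of model error at \emph{all} candidates together. Different delays make this possible, because a later candidate has exactly zero response when an earlier one first responds.

\subsection{What a pulse reveals}
Fix $M,m\ge1$, vectors $\theta_1,\ldots,\theta_M\in\Cs$, and delays $d_1<\cdots<d_M=\bar d$. Until the end of the proof of Theorem~\ref{thm:periodic}, $t$ denotes time and $k$ the true candidate. Constants may depend on $\Cs$, $M$, and $m$, but not on the $\theta_j$ or the delays. Put
\[
 L=2m+2n,\qquad\Pi=\prod_{j=1}^Ma_j^L,\qquad\ell=nML.
\]
Let the plant be $(\vartheta,d_k)$, with polynomials $a,b$ and with $\vartheta$ near $\theta_k$. Since $a$ divides $a_k^L-(a_k-a)^L$,
\[
 \Pi=a\chi+\eta,\qquad\eta=(a_k-a)^L\prod_{j\ne k}a_j^L,
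\]
where $\chi$ is a polynomial in $w$ and $\vartheta$. Write $f=\chi b=\sum_if_iw^i$, with $f_i=0$ unless $0\le i<\ell$. Filtering~\eqref{eq:plant} gives, at all times $t\ge\ell$,
\begin{equation}\label{eq:filter}
 \Pi y=w^{d_k+1}fu+\eta y.
\end{equation}
Thus the filtered plant has a finite impulse response, up to a leak whose coefficients are $O(\|\vartheta-\theta_k\|_2^L)$.

We read this response in one window for each candidate:
\[
 \phi_j=(f_{d_j-d_k},\ldots,f_{d_j-d_k+2n-1}),\quad j=1,\ldots,M.
\]
Denote the entries by $\phi_{j,i}$, $0\le i<2n$, and the full vector by $\phi=\phi^{(k)}(\vartheta)\in\R^{2nM}$. Every entry is a polynomial in $\vartheta$ of bounded degree with bounded coefficients.

\begin{lemma}\label{lem:jet}
For each $r_0>0$ there are $r_1,C>0$ with the following property. For $k=1,\ldots,M$, let $F_k$ be holomorphic and bounded by $B$ on the complex ball $\|\vartheta-\theta_k\|_2<r_0$, and real at real points. Then one real polynomial $G$ of degree at most $m$, with coefficients bounded by $CB$, satisfies
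\[
 |G(\phi^{(k)}(\vartheta))-F_k(\vartheta)|\le CB\|\vartheta-\theta_k\|_2^m
\]
for every $k$ and all $\|\vartheta-\theta_k\|_2\le r_1$.
\end{lemma}
\begin{proof}
We first show that the block $\phi_k^{(k)}$ determines $\vartheta$. Since $a_k-a$ vanishes at the origin, $f=\Pi b/a+O(w^{2n})$. Hence this block is a unit triangular linear image of the first $2n$ coefficients $h_i$ of $b/a$. By coprimeness, the Hankel matrix $[h_{i+l}]_{0\le i,l<n}$ is nonsingular at $\theta_k$. The equations $h_i+\sum_l\alpha_lh_{i-l}=0$, $n\le i<2n$, then give $\alpha$, and $b=a\sum_ih_iw^i$ gives $\beta$. So $\vartheta$ is a holomorphic function of $\phi_k^{(k)}$ near its nominal value. By compactness, the neighborhoods and bounds are uniform.

Seek $G$ in the form
\[
 G(\phi)=\sum_{j=1}^M\phi_{j,0}\,G_j(\phi_j),\qquad\deg G_j\le m-1.
\]
For candidate $k$, the factor $\phi_{j,0}=f_{d_j-d_k}$ vanishes identically in $\vartheta$ when $j<k$. The factor $\phi_{k,0}=\beta_1$ is bounded away from zero near $\theta_k$. The conditions are therefore triangular. For $k=M,M-1,\ldots,1$, express
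\[
 \frac1{\beta_1}\Big(F_k(\vartheta)-\sum_{j>k}\phi^{(k)}_{j,0}(\vartheta)\,G_j\big(\phi^{(k)}_j(\vartheta)\big)\Big)
\]
as a function of $\phi_k$, and let $G_k$ be its Taylor polynomial of degree $m-1$ at the nominal value. At each of these $M$ steps, Cauchy's estimates bound the coefficients by $CB$ and the remainder by $CB\|\vartheta-\theta_k\|_2^m$.
\end{proof}

Degree $m$ gives accuracy of order $m$ at all $M$ candidates. By comparison, prescribing this accuracy at $M$ values of a single unknown gain generally requires degree $Mm-1$.

\subsection{One periodic controller for all candidates}
\begin{theorem}\label{thm:periodic}
Let $M\ge1$ and $\lambda>\max_{\Cs}\mu$. There is $c=c(\Cs,M,\lambda)>0$ with the following property. For any $\theta_1,\ldots,\theta_M\in\Cs$ and any delays $d_1<\cdots<d_M=\bar d$, one periodic controller, with period and memory $O(\bar d+1)$, stabilizes every $(\vartheta,d_k)$, $k=1,\ldots,M$, with
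\[
 \|\vartheta-\theta_k\|_2\le c\,\lambda^{-\bar d}.
\]
\end{theorem}
\begin{proof}
Choose $\sigma$ with $\max_{\Cs}\mu<\sigma<\lambda$, and then $m$ with $\sigma^{m+2}\le\lambda^m$. A period starts at $t=0$ and has $m+1$ rounds of length $\tau$. The last $\bar d+n$ inputs of every period will be zero. From the second period on, the plant state at $t=0$ is therefore determined by $\xi=\col(y(-1),\ldots,y(-n))$. We show that one period contracts $\xi$.

\emph{Schedule.} The controller has one register for each product of an entry of $\xi$ and a monomial in $\phi$ of degree at most $m$. Let $J$ be the number of registers, $z$ their contents, and $Z(\phi)\xi$ the vector of exact products. Assign to the registers integer offsets $t_1,\ldots,t_J\in[\ell,\ell+2\ell M^2J]$ such that
\begin{equation}\label{eq:slots}
 |t_l-t_{l'}+d_j-d_k|\ge\ell\quad(l\ne l',\ \text{all }j,k).
\end{equation}
A greedy choice works, because each earlier offset excludes fewer than $2\ell M^2$ integers. Set $\tau=\bar d+2\ell M^2J+2\ell+1$. Offsets placed in different rounds are more than $\bar d+\ell$ apart, so~\eqref{eq:slots} holds for those pairs of times too.

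\emph{Probing.} The registers of degree zero hold $\xi$. In round $\nu=1,\ldots,m$, each register of degree $\nu-1$ is sent as a single input pulse at its offset. All other inputs are zero. For a pulse at time $t$, \eqref{eq:filter} and~\eqref{eq:slots} give
\begin{equation}\label{eq:read}
 (\Pi y)(t')=\phi_{j,i}\,u(t)+(\eta y)(t'),\quad t'=t+d_j+1+i,
\end{equation}
for all $j$ and $0\le i<2n$. Indeed, every other nonzero input multiplies some $f_l$ with $l<0$ or $l\ge\ell$. These readings finish within the round. Write each monomial of degree $\nu$ in one fixed way as an entry of $\phi$ times a monomial of degree $\nu-1$, and store the corresponding reading in its register.

\emph{Cancellation.} In the last round the controller applies $n$ consecutive inputs $v\in\R^n$, starting at $m\tau$, and then zero. As $\tau\ge\bar d+2n$, the last $\bar d+n$ inputs vanish, as promised.

To choose $v$, use the observer-form realization $x(t+1)=Ax(t)+\beta u(t-d_k)$, $y=x_1$, with $A$ the companion matrix of $D$. The state $x(0)$ is bilinear in $\alpha$ and $\xi$. On a small complex neighborhood of $\Cs$, the resolvent formula gives $\|A^t\|_2\le C\sigma^t$, and $\mathcal K=[A^{n-1}\beta\ \cdots\ \beta]$ has a bounded inverse. At $t_*=m\tau+d_k+n$,
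\begin{equation}\label{eq:final}
 x(t_*)=\Psi_k(\vartheta)z+\mathcal K(\vartheta)v.
\end{equation}
Here $\Psi_k$ collects the effects of the initial state and all probes. It is polynomial in $\vartheta$, and $\|\Psi_k\|_2\le CS$ with $S=\sigma^{(m+1)\bar d}$. Apply Lemma~\ref{lem:jet} to each entry of
\[
 F_k(\vartheta)=-\mathcal K(\vartheta)^{-1}\Psi_k(\vartheta)Z(\phi^{(k)}(\vartheta)).
\]
The resulting matrix polynomial can be written as $G(\phi)=WZ(\phi)$, where $W$ is a constant real matrix with $\|W\|_2\le CS$. Set $v=Wz$. The controller is now linear and periodic, and it depends on neither $k$ nor $\vartheta$.

\emph{Contraction.} Let $\|\vartheta-\theta_k\|_2\le\epsilon=c\lambda^{-\bar d}$, with $c\le\min\{1,r_1\}$. The choice of $m$ gives
\begin{equation}\label{eq:budget}
 \sigma^{\bar d}S\epsilon^m\le c^m\le1.
\end{equation}
During probing, $|y|$ is at most $CS$ times the largest modulus among the registers available at the start of the current round. Since $L\ge2m$, the leak in~\eqref{eq:read} is at most $CS\epsilon^L\le C\epsilon^m$ times that modulus. Induction over the $m$ rounds gives
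\[
 \|z-Z(\phi)\xi\|_2\le C\epsilon^m\|\xi\|_2.
\]
By~\eqref{eq:final},
\[
 x(t_*)=(\Psi_k+\mathcal KW)(z-Z(\phi)\xi)+\mathcal K(G(\phi)-F_k)\xi,
\]
so $\|x(t_*)\|_2\le CS\epsilon^m\|\xi\|_2$. The last $n$ outputs of the period belong to the free response from $x(t_*)$ over at most $\tau$ steps. By~\eqref{eq:budget}, the next value of $\xi$ has norm at most $Cc^m\|\xi\|_2$, with $C$ independent of $c$. Choose $c$ so that $Cc^m\le1/2$. All signals within a period are linear in $\xi$, so the closed loop is exponentially stable.
\end{proof}

For a record with $M$ retained fits in $\Cs$, the theorem applies whenever $\gamma-e_j^2\le c^2\lambda^{-2\bar d}\lambda_{\min}(H_j)$ for every retained $j$. It needs no tie and no sign condition, and the fits may have different poles. The constant $c$ deteriorates as $M$ grows or $\lambda$ approaches $\max_{\Cs}\mu$. Transients within a period can be as large as $S$, so the construction establishes the attainable rate and is not tuned for performance.

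\subsection{The fixed-record margins}
\begin{theorem}\label{thm:law}
Fix a record for which every $\Phi_j$ has full row rank and the $M$ best fits are regular. Let $\mu$ be their largest pole modulus. As $d\to\infty$:
\begin{enumerate}
\item If $M=1$, then $\rho_d^{\rm TI}=\mu^{-2d+o(d)}$.
\item If $M=2$ and the best fits satisfy~\eqref{eq:sign}, then $\rho_d^{\rm TI}=\exp(-\mu^{d+o(d)})$. If~\eqref{eq:sign} fails, no LTI controller stabilizes $\mathcal F_d(e_*^2)$ for any $d$.
\item If $M\ge3$, no LTI controller stabilizes $\mathcal F_d(e_*^2)$ for large $d$.
\item For every $M$, both $\rho_d^{\rm per}$ and $\rho_d^{\rm lin}$ equal $\mu^{-2d+o(d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Cs$ be the set of best fits and put $\gamma=e_*^2+\rho$. For every $\rho\ge0$, the $M$ best delays are retained, and~\eqref{eq:eps} gives $\varepsilon_j\ge\min\{1,c\sqrt\rho\}$ for each of them. Proposition~\ref{prop:known}(b), with $J=1$ and $g_1=1$ at the most unstable best fit, gives $\rho_d^{\rm lin}\le C\mu^{-2d}$ for large $d$. This is the upper bound in items 1 and 4. Theorem~\ref{thm:two}(a), with $\mu_0=\mu$ and $\lambda\uparrow\mu$, gives the upper bound in item 2. The nonexistence statements follow from Theorems~\ref{thm:two}(b) and~\ref{thm:three}.

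For all sufficiently small $\rho$, only the best delays are retained, and their ellipsoids lie in balls of radius $C\sqrt\rho$ about the fits. The lower bounds in items 1, 2, and 4 now follow from Proposition~\ref{prop:known}(a), Theorem~\ref{thm:two}(b), and Theorem~\ref{thm:periodic} with $\lambda\downarrow\mu$.
\end{proof}

\section{Worked examples}
The numbers below come from explicit formulas; no solver is used.

\subsection{One, two, and three plausible delays}
Take $y(k)=2y(k-1)+g\,u(k-d-1)$ with nominal $g=1$. A noiseless record with constant nonzero input and nonconstant output has full rank and fits every delay exactly. Table~\ref{tab:example} compares tolerable gain errors when the pole is exact.

For $d=11$, the deadbeat controller with $T=(2w)^{12}$ tolerates every $\varepsilon<2^{-12}$. For the delays $10$ and $11$, we have $R=(1-2w)(1-w)$, and~\eqref{eq:sign} holds. A common LTI controller exists, but~\eqref{eq:explicit2} gives $\varepsilon\le6\cdot2^{-256}$. The right side of~\eqref{eq:explicit3} is below $60$, which excludes every triple whose shortest delay is at least five.

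A periodic controller covers all the delays $0,\ldots,11$. Put $r(k)=y(k)-2y(k-1)$ and act only at multiples of $12$. For a small $\delta>0$, set $u(0)=\delta y(0)$ and
\[
 u(12i)=u(12i-12)-\sum_{j=0}^{11}r(12i-11+j),\quad0<i<m.
\]
Then $u(12i)=\delta(1-g)^iy(0)$. For $i=1,\ldots,m$, the controller can form
\[
\begin{split}
 s_i&=\delta^{-1}\sum_{j=0}^{11}2^{j-11}r(12i-11+j)\\
 &=2^{d-11}g(1-g)^{i-1}y(0).
\end{split}
\]
With $u(12m)=-2^{12(m+1)}\sum_iis_i$, one period of length $12(m+1)$ multiplies $y(0)$ by
\[
 2^{12(m+1)}(1-g)^m(1+mg)+O(\delta).
\]
For any $\varepsilon<2^{-12}$, this is a contraction on $|g-1|\le\varepsilon$ when $m$ is large and then $\delta$ is small.

\begin{table}[ht]
\centering
\caption{Tolerable gain error for the plant with pole two.}
\label{tab:example}
\begin{tabular}{@{}lcc@{}}
\toprule
Delays & Time-invariant & Periodic\\
\midrule
$\{11\}$ & any $\varepsilon<2^{-12}$ & any $\varepsilon<2^{-12}$\\
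$\{10,11\}$ & at most $10^{-76}$ & any $\varepsilon<2^{-12}$\\
$\{9,10,11\}$ & no controller & any $\varepsilon<2^{-12}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Periodic probing of a mildly unstable plant}
The plant in the examples of~\cite{Dinh2026} has the pole $p=1.1$, for which the right side of~\eqref{eq:explicit3} is below $22800$. Suppose a noiseless full-rank record with an input of period $s$ retains this plant at the delays $d$, $d+s$, and $d+2s$. For $s=2$, no LTI controller exists when $d\ge83$. For $s\ge28$, none exists for any $d$. Theorem~\ref{thm:periodic} stabilizes neighborhoods of the three models in all these cases.

\section{Conclusion}
For regular single-input single-output fits and long dead time, the cost of delay ambiguity depends on the controller class. Under LTI feedback, a second delay turns an exponentially small margin into a doubly exponentially small one at best, and a third removes it. Linear periodic feedback keeps the optimal known-delay exponent for any fixed number of delays. Its optimal subexponential factor, and its margin when the number of retained delays grows with the dead time, remain open.

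\end{document}
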